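# Gaussian Sensor Noise Turns Off Adaptive Harmonic Steady-State Control: A Sharp SISO Dead Zone and a Multivariable $\sigma^{4/3}$ Law from Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how white Gaussian sensor noise affects the adaptive harmonic steady-state (AHSS) controller of Kamaldar and Hoagg, under the harmonic steady-state model. For single-input single-output (SISO) systems, we show that for every noise level $\sigma>0$ and every nonzero initial estimate, the frequency-response estimate almost surely diverges exponentially, so that the controller turns itself off. Nevertheless, the control converges. The residual lies in a disk whose radius is an explicit, sharp, plant-independent multiple of $\sigma$. For multivariable systems of full row rank and control gain $\mu<1$, we start the loop at its noise-free equilibrium and let $\sigma\to0$. With probability tending to one, the controller turns off after a number of steps of order $\sigma^{-2}$. The residual is asymptotically Gaussian of order $\sigma^{4/3}$, with an explicit covariance.

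## I. Introduction

Controllers for tonal noise and vibration often run for long periods. For most of that time, the tone has been canceled and the sensors report little but noise. It is therefore important to know what an adaptive controller does with such data.

Harmonic steady-state control needs an estimate of the plant's frequency response, which can be identified online [3], [4]. The AHSS controller of Kamaldar and Hoagg [1] does this with a normalized gradient law and no external excitation. For noise-free SISO systems, [1] proves that the estimation error never increases, that the ideal equilibrium is Lyapunov stable, and that the tone is rejected unless the initial estimate is exactly $180^\circ$ out of phase. Stability and rejection results for systems with at least as many controls as measurements are given in [2]. We know of no analysis of AHSS under persistent sensor noise.

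Noise can make adaptive estimates drift, and a common remedy is a dead zone sized from a known noise bound [5]. Noise need not be harmful, however: least-squares self-tuning regulators can identify an unknown input gain under process noise [12]. We borrow the term *turn-off* from cautious control, where the control gain can collapse [6].

The closest result that we know is due to Plakhov and Cruz [8], who modify Kesten's stochastic approximation [7]. They multiply a capped step size by one of two constants, according to whether successive scalar measurements agree in sign. For a known feedback sign and suitable constants, the iterates converge almost surely to a point near a root. Theorem 1 below has this form. In AHSS, however, no such rule is designed in, the phase of the plant is unknown, the multipliers are unbounded, and the estimate can pass arbitrarily close to zero.

In this paper, we ask what AHSS does after it has canceled the tone. For SISO systems, we give a global answer. The estimate diverges, and this divergence creates a dead zone that scales itself to the unknown noise level. The price is that a later change in the disturbance is ignored for a time at least proportional to the time already spent running. For multivariable systems with $\mu<1$, we show that turn-off has positive probability from every nonsingular square initial estimate. We also determine its timing and residual for small noise when the loop starts at equilibrium. We do not prove a global almost-sure result for multivariable systems.

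The proofs use Lamperti's logarithmic Lyapunov function [9], the Dubins–Savage inequality [10], and averaging by a Poisson equation [11].

## II. Notation

Let $\|\cdot\|$ be the 2-norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $A^*$ the conjugate transpose of $A$. Let $\mathcal{CN}(0,\Sigma)$ be the circular complex Gaussian law with covariance $\Sigma$. Define $t^\pm\triangleq\max\{\pm t,0\}$ and $\Delta\xi_k\triangleq\xi_{k+1}-\xi_k$.

The symbols $c$ and $C$ denote positive constants that can change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. These constants can depend on the plant and gains. They can depend on $\sigma$ only in Appendix B.

## III. Problem Formulation

Consider the harmonic steady-state model of [1] with sensor noise,
$$y_{k+1}=e_k+\sigma n_k,\qquad e_k\triangleq M_*u_k+\hat d,\tag{1}$$
where $u_k\in\mathbb C^m$ is the control, $e_k\in\mathbb C^\ell$ is the residual, $y_{k+1}$ is its measurement, $M_*\in\mathbb C^{\ell\times m}$ is the unknown frequency response, $\hat d\in\mathbb C^\ell$ is the disturbance, and $\sigma>0$. We assume that $\operatorname{rank}M_*=\ell$ and that $n_0,n_1,\ldots$ are independent $\mathcal{CN}(0,I)$ vectors. This is the law of the discrete Fourier transform of white Gaussian noise, below the Nyquist frequency, over disjoint windows that each contain a whole number of periods.

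Let $\mu,\gamma\in(0,1]$ and $\nu_1,\nu_2>0$. The AHSS controller of [1] is
$$u_{k+1}=u_k-\rho_kM_k^*y_{k+1},\qquad \rho_k\triangleq\frac{\mu}{\nu_1+\|M_k\|_{\rm F}^2},\tag{2}$$
$$M_{k+1}=M_k-\frac{\gamma\,[M_k\Delta u_k-\Delta y_{k+1}]\,\Delta u_k^*}{\nu_2\rho_k^2+\|\Delta u_k\|^2}.\tag{3}$$

We say that AHSS *turns off* if $u_k$ converges and $\liminf_{k\to\infty}k^{-1}\ln\|M_k\|_{\rm F}>0$. In this case, the feedback gain $\rho_kM_k^*$ vanishes exponentially, and we write $u_\infty$ and $e_\infty$ for the limits of $u_k$ and $e_k$. Our objective is to determine whether AHSS turns off, when it does so, and what residual remains.

## IV. Adaptive Harmonic Steady-State Control with Sensor Noise

Define $x_k\triangleq e_k/\sigma$, $z_k\triangleq x_k+n_k$, $v_k\triangleq M_k^*z_k$, and
$$\epsilon\triangleq\frac{\gamma\sigma^2}{\nu_2},\qquad\kappa_k\triangleq\frac{\gamma\epsilon}{\gamma+\epsilon\|v_k\|^2},\qquad\beta_k\triangleq\frac{\kappa_k}{\rho_k}.$$
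Then, (1)–(3) can be written as
$$x_{k+1}=x_k-\rho_kM_*v_k,\tag{4}$$
$$M_{k+1}=\big[I+\beta_k(z_k-\rho_kM_kv_k-z_{k+1})z_k^*\big]M_k.\tag{5}$$
Substituting (4) into (5) yields
$$M_{k+1}=M_k-\kappa_k(M_k-M_*)v_kv_k^*+\beta_k(n_k-n_{k+1})v_k^*.\tag{6}$$
The last term of (6) is biased, because $v_k$ contains $n_k$. The controller reacts to a noise sample, sees that sample disappear, and attributes the change to its own action.

If $\ell=m$, then (5) implies that
$$\det M_{k+1}=R_k\det M_k,\qquad R_k\triangleq1+p_k-\beta_kz_k^*z_{k+1},\tag{7}$$
where $p_k\triangleq\beta_k(\|z_k\|^2-\rho_k\|v_k\|^2)\ge(1-\mu)\beta_k\|z_k\|^2$.

In the SISO case with $|M_k|$ large, $R_k$ is close to $a-bz_{k+1}/z_k$, where $b\triangleq\gamma/\mu$ and $a\triangleq1-\gamma+b\ge1$. This motivates the function
$$\Lambda(r)\triangleq\frac12\ln(a^2+b^2)-\frac12\int_{(1-\gamma)^2/(a^2+b^2)}^{1}\frac{1-e^{-r^2t}}{t}\,{\rm d}t.\tag{8}$$
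Note that $\Lambda$ is smooth and strictly decreasing on $[0,\infty)$, with $\Lambda(0)>0$ and $\lim_{r\to\infty}\Lambda(r)=\ln(1-\gamma)\in[-\infty,0)$. Thus, $\Lambda$ has a unique zero $r_*>0$, which depends only on $\mu$ and $\gamma$.

## V. Stability Analysis

The following result describes the SISO closed loop globally. The proof is in Appendix B.

**Theorem 1.** Consider the closed-loop system (1)–(3), where $\ell=m=1$, $\mu,\gamma\in(0,1]$, and $\nu_1,\nu_2,\sigma>0$. Then, for all $u_0\in\mathbb C$ and $M_0\in\mathbb C\setminus\{0\}$, the following statements hold:

*i)* Almost surely, AHSS turns off and $|e_\infty|<r_*\sigma$.

*ii)* Almost surely,
$$\lim_{k\to\infty}\frac{\ln|M_k|}{k}=-\limsup_{k\to\infty}\frac{\ln|u_k-u_\infty|}{k}=\Lambda\!\left(\frac{|e_\infty|}{\sigma}\right)>0.$$

*iii)* The support of the law of $e_\infty$ is the entire closed disk of radius $r_*\sigma$.

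Thus, the monotonicity of the estimation error in [1] does not survive any positive noise level. On the other hand, Theorem 1 includes the initial estimates that [1] excludes.

The next result gives the cost of turning off. The proof is in Appendix B.

**Corollary 1.** Assume the conditions of Theorem 1, and let $e_\infty$ be the limit in that theorem. Fix $\hat d_1\in\mathbb C$ and $t>0$. Consider the same loop with the same noise, but with $\hat d$ replaced by $\hat d+\hat d_1$ for $k\ge K$. Then, on the event
$$\Lambda(|e_\infty|/\sigma)+t\,\Lambda(|e_\infty+\hat d_1|/\sigma)>0,\tag{9}$$
$\max_{K\le k\le(1+t)K}|u_k-u_K|\to0$ in probability as $K\to\infty$.

If $\gamma<1$, then (9) holds whenever $t\le\Lambda(|e_\infty|/\sigma)/|\ln(1-\gamma)|$, regardless of the size of $\hat d_1$.

We now consider multivariable systems. The proof of the following result is in Appendix A.

**Proposition 1.** Consider the closed-loop system (1)–(3), where $\ell=m$, $\mu\in(0,1)$, $\gamma\in(0,1]$, and $\nu_1,\nu_2,\sigma>0$. Then, for all $u_0$ and all nonsingular $M_0$, with positive probability AHSS turns off and $e_\infty\neq0$.

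The next result shows that turn-off is typical even if the controller starts with the exact model and the exact canceling control. The proof is in Appendix C.

**Theorem 2.** Consider the closed-loop system (1)–(3), where $\ell\le m$, $\operatorname{rank}M_*=\ell$, $\mu\in(0,1)$, $\gamma\in(0,1]$, and $\nu_1,\nu_2>0$. Assume that $M_0=M_*$ and $e_0=0$. Then, as $\sigma\to0$, the following statements hold:

*i)* The probability that AHSS turns off tends to one.

*ii)* Let $\tau_\sigma$ be the first $k$ such that $\|M_k\|_{\rm F}\ge\sigma^{-2/3}$. Then, $\sigma^2\tau_\sigma$ converges in probability to the constant $T\in(0,\infty)$ given by (18).

*iii)* Set $e_\infty\triangleq0$ if AHSS does not turn off. Then, $\sigma^{-4/3}e_\infty$ converges in distribution to $\mathcal{CN}(0,\Sigma)$, where
$$\Sigma\triangleq\frac12\,\Gamma\!\left(\frac43\right)\left(\frac{3\gamma\mu(\ell-\mu)}{2\nu_2\ell^2}\,M_*M_*^*\right)^{1/3}.$$

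The exponent $4/3$ has a simple interpretation. An estimate of size $M$ makes the loop average the noise over about $M$ steps. The estimate itself doubles in about $(\sigma M)^{-2}$ steps. These times agree when $M$ is of order $\sigma^{-2/3}$, at which point the residual is of order $\sigma/\sqrt M$, that is, $\sigma^{4/3}$.

## VI. Numerical Examples

The following examples evaluate the formulas above for the gains $\mu=\gamma=0.2$ used in [1]. They are not simulations.

**Example 1.** *SISO dead zone.* Here, $a=1.8$ and $b=1$, and (8) yields $r_*\approx2.00$ and $e^{\Lambda(0)}\approx2.06$. Thus, the final residual is below about twice the noise level. If it is much smaller than the noise level, then the estimate eventually doubles, on average, at each step. In this case, Corollary 1 implies that a disturbance change at a late step $K$ is ignored for at least about $3.2K$ steps. △

**Example 2.** *SISO, small noise.* Let $M_0=M_*$, $e_0=0$, and $\nu_1=\nu_2=0.1|M_*|^2$. Then, $\Sigma\approx0.35$. Furthermore, (17) and (18) imply that $0.047<T<0.060$. △

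## Appendix A: Preliminary Results and Proof of Proposition 1

Let $\mathbb E_k$, $\mathbb P_k$, and $\operatorname{Var}_k$ be conditional on $\mathcal G_k\triangleq\sigma(n_0,\ldots,n_{k-1})$. For $k\geq1$, given $\mathcal G_k$, the vector $x_k$ is known and $M_k$ is complex affine in $n_k$.

Let $\zeta\sim\mathcal{CN}(0,1)$. For $(w,s)\in\mathbb C^2\setminus\{0\}$, define $\psi(w,s)\triangleq\mathbb E\ln|w+s\zeta|$.

**Lemma 1.** Let $N\triangleq\|(w,s)\|$. Then, the following statements hold:

*i)* $\psi(w,s)\ge\ln|w|$, $\|\nabla\psi\|\le C/N$, and, if $s\ne0$,
$$\psi(w,s)=\psi(0,1)+\ln|s|+\frac12\int_0^{|w/s|^2}\frac{1-e^{-t}}t\,{\rm d}t.$$

*ii)* $\mathbb P(|w+s\zeta|\le tN)\le Ct^2$. Hence, each moment of $\ln(|w+s\zeta|/N)$ is bounded uniformly in $(w,s)$, and $\mathbb E|w+s\zeta|^{-3/2}\le CN^{-3/2}$.

*iii)* $\operatorname{Var}\ln|w+s\zeta|\le C|s|^2/N^2$.

*iv)* If $|w|\ge1$, then $\psi(w+sw',s)\ge\ln|w|-2|w'|(1+|w'|)\min\{1,|s|\}$.

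*Proof.* Averaging over the phase of $\zeta$ yields $\psi=\mathbb E\ln\max\{|w|,|s\zeta|\}$, where $|\zeta|^2$ is exponentially distributed. This gives the inequality and the formula in *i)*. It also shows that $\psi$ is continuously differentiable, so the gradient bound follows by scaling.

For *ii)*, let $t\le1/2$. The density of $w+s\zeta$ on the disk of radius $tN$ is at most $C/N^2$, as is seen by considering $|s|\ge N/2$ and $|s|<N/2$ separately.

For *iii)*, by *ii)* it suffices to consider $w=1$ and $|s|\le1$. Use $|\ln|1+s\zeta||\le2|s\zeta|$ where $|s\zeta|\le1/2$, and use *ii)* with the Cauchy–Schwarz inequality elsewhere.

For *iv)*, note that *i)* gives $\|\nabla_w\psi\|\le\min\{1/|w|,1/|s|\}$. Thus, the shift lowers $\psi$ by at most $|w'|$, and by at most $2|sw'|$ if $|sw'|\le1/2$. If $|sw'|>1/2$, then $|w'|\le2|w'|^2|s|$. ∎

Define $N_k\triangleq(\mathbb E_k\|M_k\|_{\rm F}^2)^{1/2}$. Applying Lemma 1 to the entry of $M_k$ with the largest mean square yields
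$$\|M_k\|_{\rm F}\le N_k(1+\|n_k\|),\qquad\mathbb P_k(\|M_k\|_{\rm F}\le tN_k)\le Ct^2.\tag{10}$$
Moreover, $\|\Delta x_k\|\le C\|z_k\|/(1+\|M_k\|_{\rm F})$. Thus, by Hölder's inequality, $\mathbb E_k\|\Delta x_k\|\le C/N_k$ when $x_k$ lies in a fixed bounded set.

We use the Dubins–Savage inequality [10]. If $Z_k$ is a real martingale with $Z_0=0$, and $\langle Z\rangle_k$ is the sum of the conditional variances of its increments, then for all $A,B>0$,
$$\mathbb P\big(Z_k\ge B+A\langle Z\rangle_k\text{ for some }k\big)\le\frac1{1+AB}.$$

**Lemma 2.** Fix $C_0\ge1$, and let $\tau\ge1$ be a finite $(\mathcal G_k)$-stopping time with $\|x_\tau\|\le C_0$. For $k\ge\tau$, let $\xi_k$ and $H_k$ be adapted, with $e^{\xi_k}\le N_k$ and $\min\{1,\epsilon e^{2\xi_k}\}\le H_k\le C_0$. Let $\lambda,r\in(0,1]$ and $\underline\xi<\xi_\tau$ be known at time $\tau$. Assume that
$$\mathbb E_k\Delta\xi_k\ge\lambda H_k,\qquad\operatorname{Var}_k\Delta\xi_k\le C_0H_k$$
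whenever $\xi_k\ge\underline\xi$ and $\|x_k-x_\tau\|\le r$. Then, AHSS turns off and $\sum_{k\ge\tau}\|\Delta x_k\|\le r$, except on an event of conditional probability at most
$$\frac{1}{1+\lambda(\xi_\tau-\underline\xi)/(2C_0)}+\frac{C}{\lambda r}\big(e^{-\underline\xi}+\epsilon^{-1}e^{-3\underline\xi}\big).\tag{11}$$

*Proof.* Define $S_k\triangleq\sum_{j=\tau}^{k-1}H_j$. Let $\tau'$ be the first $k\geq\tau$ such that $\xi_k<\underline\xi+\lambda S_k/2$ or $\sum_{j=\tau}^{k-1}\|\Delta x_j\|>r$.

In the first case, the martingale with increments $\mathbb E_j\Delta\xi_j-\Delta\xi_j$, stopped at $\tau'$, exceeds $\xi_\tau-\underline\xi+\lambda S_{\tau'}/2$. The Dubins–Savage inequality gives the first term of (11).

Next, for $\tau\le k<\tau'$,
$$\mathbb E_k\|\Delta x_k\|\le Ce^{-\xi_k}\le CH_ke^{-\lambda S_k/2}\big(e^{-\underline\xi}+\epsilon^{-1}e^{-3\underline\xi}\big).$$
Since $\sum_kH_ke^{-\lambda S_k/2}\le C/\lambda$, Markov's inequality gives the second term.

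If $\tau'=\infty$, then $H_k$ is bounded away from zero, so $\xi_k$ grows at least linearly. By (10) and the Borel–Cantelli lemma, eventually $\|M_k\|_{\rm F}\ge N_k/k$. Finally, $\|\Delta u_k\|\le\mu\sigma\|z_k\|/\|M_k\|_{\rm F}$ is then summable. ∎

For $\ell=m$, define
$$\chi_k\triangleq\ell^{-1}\mathbb E_k\ln|\det M_k|\le\ln N_k,\qquad U_k\triangleq\ln|\det M_k|-\ell\chi_k.$$
It follows from (7) that
$$\ell\Delta\chi_k=U_k+\psi\big(1+p_k-\beta_kz_k^*x_{k+1},\ \beta_k\|z_k\|\big).\tag{12}$$

**Lemma 3.** Let $\ell=m$ and $\mu<1$. There exist $r_0,\xi_\circ>0$, independent of $\sigma$, with the following property. Let $\tau\ge1$ be a finite $(\mathcal G_k)$-stopping time, and assume that $\|x_\tau\|\le r_0$, $0<r\le r_0$, and $\xi_\circ\le\underline\xi<\chi_\tau$. Then, the conclusion of Lemma 2 holds, except with conditional probability at most
$$\frac{C}{\chi_\tau-\underline\xi}+\frac Cr\big(e^{-\underline\xi}+\epsilon^{-1}e^{-3\underline\xi}\big).$$

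*Proof.* By Lemma 1 *iv)*, the last term of (12) is at least
$$q_k\triangleq\min\{1,\ln(1+p_k)\}-2\|x_{k+1}\|(1+\|x_{k+1}\|)\min\{1,\beta_k\|z_k\|\}.$$
Define $\hat H_k\triangleq\min\{1,\epsilon N_k^2\}$ and $V_k\triangleq\mathbb E_kU_k^2\le C$. Assume that $\|x_k\|\le1$ and $N_k\ge1$.

Since $\beta_k\le\epsilon/\rho_k\le C\epsilon N_k^2(1+\|n_k\|)^2$, both minima in $q_k$ are at most $C\hat H_k(1+\|n_k\|)^4$. Thus, $\mathbb E_kq_k^2\le C\hat H_k$. Furthermore, the second term of $q_k$ has mean at most $C\hat H_k(\|x_k\|+1/N_k)$ in magnitude.

With conditional probability at least $1/2$, we have $\|M_k\|_{\rm F}\ge cN_k$ and $\|z_k\|\ge c$. In this case,
$$p_k\ge(1-\mu)\frac{\gamma\epsilon\|M_k\|_{\rm F}^2\|z_k\|^2}{\gamma+\epsilon\|M_k\|_{\rm F}^2\|z_k\|^2}\ge c\hat H_k.$$
Hence, $\mathbb E_kq_k\ge c\hat H_k$ if $\|x_k\|\le2r_0$ and $N_k\ge e^{\xi_\circ}$, where $r_0$ is small and $\xi_\circ$ is large.

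The arguments $(w,s)$ of $\psi$ in (12) satisfy
$$1\le|w|+|s|\,\|x_{k+1}\|.\tag{13}$$
Thus, Lemma 1 *iii)* gives $V_{k+1}\le C\min\{1,\beta_k\|z_k\|(1+\|x_{k+1}\|)\}^2$, which implies that $\mathbb E_kV_{k+1}\le C\hat H_k$.

For a small constant $\eta>0$, define
$$\ell\xi_k\triangleq\ell\chi_\tau+\sum_{j=\tau}^{k-1}(U_j+q_j)-\eta V_k,\qquad H_k\triangleq\hat H_k+V_k.$$
Then, $\xi_k\le\chi_k$ and $\xi_\tau\ge\chi_\tau-C$. In the region above,
$$\ell\,\mathbb E_k\Delta\xi_k\ge(c-C\eta)\hat H_k+\eta V_k\ge cH_k,\qquad\operatorname{Var}_k\Delta\xi_k\le CH_k.$$
The result follows from Lemma 2. ∎

Note that $X_k\triangleq(x_k,M_k,n_k)$ is a Markov chain.

**Lemma 4.** Let $\ell=m$, $x^\circ\in\mathbb C^\ell$, and $r,K>0$. Then, the probability that $\|x_7-x^\circ\|<r$ and $\chi_7>K$ is bounded away from zero on a neighborhood of each $X_0$ with $\det M_0\ne0$.

*Proof.* Choosing $n_1,\ldots,n_6$ is equivalent to choosing $z_1,\ldots,z_6$. If $z_k=0$, then $(x_{k+1},M_{k+1})=(x_k,M_k)$. If $z_{k+1}=0$, then $R_k\ge1$.

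Let $z_1=z_4=z_6=0$, $z_2\ne0$, and $z_3=-tz_2$. As $t\to\infty$, (7) shows that $|\det M_3|\to\infty$. Since $M_5=M_4$ is nonsingular, (4) allows us to choose $z_5$ such that $x_6=x^\circ$. Then, $x_7=x^\circ$ and $\ell\chi_7\ge\ln|\det M_3|$.

Finally, $(x_7,\chi_7)$ is continuous in $(X_0,n_1,\ldots,n_6)$ at this point, and the noise has a positive density. ∎

*Proof of Proposition 1.* Apply Lemma 4 with $\|x^\circ\|=r_0/2$, $r=r_0/8$, and $K$ large. Then, apply Lemma 3 with $\tau=7$ and $\underline\xi=\chi_7/2$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Dividing $M_k$ by $M_*$, dividing $\nu_1$ by $|M_*|^2$, and multiplying $\epsilon$ by $|M_*|^2$, we can assume that $M_*=1$. Let $\xi_k\triangleq\chi_k=\ln N_k+O(1)$ and $\theta_k\triangleq\kappa_k|v_k|^2\in[0,\gamma)$. We omit the index $k$ where convenient. It follows from (6) that
$$M_{k+1}=(1-\theta)M+\theta+\beta v^*(n_k-n_{k+1}),\qquad|\beta v|\asymp\frac{(1+|M|^2)|v|}{1+|v|^2}.\tag{14}$$

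**Lemma 5.** For each $\bar r>0$, there exist $c,C>0$ such that, if $|x_k|\le\bar r$, then the following statements hold:

*i)* $\mathbb E_k|\Delta\xi_k|^4\le C$.

*ii)* If $\xi_k\ge C$, then $|\mathbb E_k\Delta\xi_k-\Lambda(|x_k|)|\le Ce^{-\xi_k/16}$ and $\operatorname{Var}_k\Delta\xi_k\ge c$.

*iii)* If $\xi_k\le-C$, then $\mathbb E_k\Delta\xi_k\ge c$.

*Proof.* Write (12) as $\Delta\xi_k=U_k+\psi(w,s)$, where $w\triangleq1+p-\beta z^*x_{k+1}$ and $s\triangleq\beta z^*$. Note that $\beta\le C(1+|z|^{-2})$ and $|x_{k+1}|\le\bar r+C|z|$. Thus, (13) implies that $|\psi(w,s)|\le C(1+|\ln|z||)$, and Lemma 1 *ii)* yields *i)*.

To show *ii)*, consider the event that $|M|\ge N^{1/2}$ and $N^{-1/8}\le|z|\le N^{1/8}$. Its complement has conditional probability at most $CN^{-1/4}$. On this event,
$$\theta=\gamma+O(N^{-3/4}),\qquad\beta|z|^2=b+O(N^{-3/4}),\qquad x_{k+1}=x+O(N^{-3/8}).$$
Since $p=\beta|z|^2-\theta$, it follows that $(zw,zs)=((1-\gamma)x+an,\ b)+O(N^{-3/8})$. Define
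$$\phi(x,n)\triangleq\psi\big((1-\gamma)x+an,\ b\big)-\ln|x+n|.$$
Using Lemma 1 *i)* on the event and Hölder's inequality on its complement yields $\mathbb E_k|\psi(w,s)-\phi|^2\le CN^{-1/8}$. Furthermore, Lemma 1 *i)* gives
$$\mathbb E_k\phi=\psi\big((1-\gamma)x,\sqrt{a^2+b^2}\big)-\psi(x,1)=\Lambda(|x|).$$

For the variance, write $M=N(w_0+s_0n)$, where $\|(w_0,s_0)\|=1$. Up to an additive constant, $U_k+\phi$ equals $\ln|w_0+s_0n|+\phi(x,n)$. The Laplacian of this function of $n$ is positive away from at most two points, so its variance is positive. By uniform integrability, this variance is continuous on the compact set of $(w_0,s_0,x)$. This proves *ii)*.

To show *iii)*, let $N\to0$ along a sequence on which $x$ converges. For each $n$, we have $\beta\to\beta_\circ\triangleq\epsilon\nu_1/\mu$ and $w\to1+\beta_\circ z^*n$. By uniform integrability and Lemma 1 *i)*, the limit of $\mathbb E_k\Delta\xi_k$ is at least
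$$\mathbb E\ln\big|1+\beta_\circ|n|^2+\beta_\circ x^*n\big|\ge\mathbb E\ln(1+\beta_\circ|n|^2)>0,$$
where the first inequality follows by averaging over the phase of $n$. ∎

**Lemma 6.** Define $F(\xi)\triangleq\ln(1+|\xi|)$. There exist $c_1,K>0$ such that $\mathbb E_kF(\xi_{k+1})\le F(\xi_k)$ if either $\xi_k\le-K$, or $\xi_k\ge K$ and $\xi_k\Lambda(|x_k|)\le c_1$.

*Proof.* By concavity, $\mathbb E_k|\xi_{k+1}|\le|\xi_k|$ is sufficient.

First, assume that $|x|\ge\bar r\ge1$. In this part, the constants do not depend on $\bar r$. Define $M'\triangleq(1-\theta)M+\theta$ and $M^\sharp\triangleq(1-\gamma)M+\gamma$. Then, $N_{k+1}^2=|M'+\beta v^*n|^2+|\beta v|^2$.

If $|v|\le1$, then $|\beta v|\ge c|v|$. If $|v|\ge1$, then $|M^\sharp-M'|=(\gamma-\theta)|M-1|\le C|\beta v|$. Therefore,
$$\frac{c\min\{|v|,|M^\sharp|\}}{1+|n|}\le N_{k+1}\le C(1+|M|^2)(1+|n|).\tag{15}$$

Let $O_1$ denote a random variable with bounded conditional second moment. By Lemma 1 *ii)*, $\ln|v|=\xi+\ln|x|+O_1$. For large $|\xi|$, the root mean square of $M^\sharp$ is at least $\gamma/2$. It is at least $cN$ if, in addition, $\xi>0$ and $\gamma<1$.

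If $\xi\le-K$, then (15) yields $|\xi_{k+1}|\le(\xi+\ln|x|)^-+O_1$. Thus, $\mathbb E_k|\xi_{k+1}|\le|\xi|-\min\{K,\ln\bar r\}+C$, which is at most $|\xi|$ for large $K$ and $\bar r$.

If $\xi\ge K$, then (15) yields $\mathbb E_k\xi_{k+1}^-\le C/K$ if $\gamma<1$, and $\mathbb E_k\xi_{k+1}^-\le C$ if $\gamma=1$. Both $\gamma-\theta$ and $|\beta v/M|$ are at most $C(1/|M|+1/|z|)$. Thus, (14) and the inequalities of Jensen and Hölder give
$$\mathbb E_k\Delta\xi_k\le\ln\mathbb E_k|M_{k+1}/M_k|\le\ln(1-\gamma+C/N+C/\bar r).$$
For both $\gamma<1$ and $\gamma=1$, it follows that $\mathbb E_k|\xi_{k+1}|=\xi+\mathbb E_k\Delta\xi_k+2\mathbb E_k\xi_{k+1}^-\le\xi$ for large $K$ and $\bar r$.

Next, fix such an $\bar r$ and assume that $|x|\le\bar r$. If $\xi\le-K$, then Lemma 5 gives $\mathbb E_k|\xi_{k+1}|\le|\xi|-c+C/K$. If $\xi\ge K$, then we use the inequality
$$F(\xi+t)-F(\xi)\le\frac t{1+\xi}-\frac{t^2}{2(1+\xi)^2}+\frac{C|t|^3}{\xi^3},$$
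which holds for all real $t$. Let $4c_1$ be the lower bound on the variance in Lemma 5. If $\xi\Lambda(|x|)\le c_1$, then $\mathbb E_kF(\xi_{k+1})-F(\xi)\le-c_1\xi^{-2}+O(\xi^{-3})$. Increasing $K$ completes the proof. ∎

Let $\mathcal T$ be the event that AHSS turns off and $|x_\infty|<r_*$. Let $\pi(X)$ be the probability of $\mathcal T$ for the chain started at $X$.

**Lemma 7.** For each compact $\mathcal K\subset(\mathbb C\setminus\{0\})\times\mathbb C$, the infimum of $\pi(x,M,n)$ over $x\in\mathbb C$ and $(M,n)\in\mathcal K$ is positive.

*Proof. Step 1: bounded $x$.* Let $|x^\circ|<r_*$, and let $r$ be small. Apply Lemma 4 with $K$ large. Then, by Lemma 5, we can apply Lemma 2 with $\tau=7$, $H_k=1$, $\underline\xi=\xi_7/2$, and a fixed $\lambda<\Lambda(|x^\circ|)$. It follows that
$$\mathbb P\big(\mathcal T\cap\{|x_\infty-x^\circ|\le2r\}\big)\text{ is locally bounded away from zero on }\{M_0\neq0\}.\tag{16}$$
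This proves the lemma for bounded $x$.

*Step 2: $M$ near $1$.* Define $g(M)\triangleq\mu M^*/(\nu_1+|M|^2)$, so that $x_{k+1}=x_k-g(M_k)z_k$. Since $g(1)\in(0,1)$, there exists $\delta\in(0,1/4)$ such that $|1-g|\le1-c$ on the disk $|M-1|\le2\delta$.

Let $\bar r$ be large, and assume that $|M_0-1|\le\delta$, $|x_0|>\bar r$, and $|n_0|^2\le|x_0|$. Let $\tau$ be the first $k$ such that $|x_k|\le\bar r$. As long as the bounds $|n_k|^2\le\max\{|x_k|,\bar r\}$ hold, induction using (14) gives, for some $\varrho<1$ and all $k<\tau$,
$$|x_{k+1}|\le\varrho|x_k|,\qquad|M_{k+1}-1|\le|M_k-1|+C|x_k|^{-1/2}.$$
The last terms sum to at most $C\bar r^{-1/2}\le\delta$, so $M_k$ remains in the disk.

The probability that one of the noise bounds fails by time $\tau$ is at most $e^{-\bar r}+\sum_{j\ge0}\exp(-\bar r\varrho^{-j})\le1/2$. Otherwise, $X_\tau$ lies in a fixed compact set on which Step 1 applies. Thus, $\pi(X_0)\ge c$.

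*Step 3: general $M$.* Call $\bar M\ne0$ *bad* if there is a sequence of states along which $M\to\bar M$, $n$ is bounded, and $\pi\to0$. By Step 1, $|x|\to\infty$ along such a sequence. By Step 2, no point near $1$ is bad. It suffices to show that no point is bad.

Since $\pi(X_0)=\mathbb E\,\pi(X_1)$, we can choose $n_1$ from any sets with probability bounded away from zero and still have $\pi(X_1)\to0$. Choose $n_1$ such that $|n_1|\le2$ and $|M_1|\ge|\beta_0v_0|/2$. This set has probability at least $3/4-e^{-4}$. By (14), $M_1\to(1-\gamma)\bar M+\gamma$, which is therefore bad unless it is zero.

Assume that it is zero. Then, $\bar M<0$, so $|z_1/z_0|\to1-g(\bar M)>1$. In addition, $|\beta_0v_0z_0|=\theta_0/|g(M_0)|\to\gamma/|g(\bar M)|$. Hence, $|v_1|$ and $\theta_1$ are bounded away from zero.

Now choose $n_2$ in the half disk where $|n_2-n_1|\le1$ and $\operatorname{Re}\,\beta_1v_1^*(n_1-n_2)\ge0$. By (14), a subsequence of $M_2$ converges to a bad point with positive real part.

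In either case, iterating $M\mapsto(1-\gamma)M+\gamma$ produces bad points that converge to $1$, which is a contradiction. ∎

*Proof of Theorem 1.* By Lévy's zero–one law, $\mathbb P_k(\mathcal T)\to1_{\mathcal T}$ almost surely. To prove *i)*, it therefore suffices to show that $\limsup_k\mathbb P_k(\mathcal T)>0$ almost surely.

First, consider paths on which $|\xi_k|\le K'$ infinitely often for some $K'$. At these times, (10) shows that $(M_k,n_k)$ lies in a fixed compact subset of $(\mathbb C\setminus\{0\})\times\mathbb C$ with conditional probability at least $1/2$. Lemma 7 then gives the claim.

Next, consider paths on which $|\xi_k|\to\infty$. Start $F(\xi_k)$ at any fixed time, and stop it when the condition of Lemma 6 first fails. The result is a nonnegative supermartingale, which cannot tend to infinity. Thus, on almost all of these paths, $\xi_k>0$ and $\xi_k\Lambda(|x_k|)>c_1$ infinitely often.

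At such a time $\tau$, with $\xi_\tau$ large, let
$$H_k=1,\qquad\underline\xi=\xi_\tau/2,\qquad\lambda=c_1/(2\xi_\tau),\qquad r=\xi_\tau^{-2}.$$
Since $\Lambda$ is Lipschitz on bounded sets, Lemma 5 verifies the assumptions of Lemma 2. Moreover, $\Lambda(|x|)>0$ whenever $|x-x_\tau|\le r$. The bound (11) tends to $1/(1+c_1/(8C_0))<1$ as $\xi_\tau\to\infty$. This proves *i)*.

On $\mathcal T$, (10) implies that $\xi_k\to\infty$. Lemma 5 and the strong law for martingales then give $\xi_k/k\to\Lambda(|x_\infty|)$. By Lemma 1 *ii)* and the Borel–Cantelli lemma, $U_k$ and $\ln|z_k|$ are $o(k)$. Since $\ln|M_k|=\xi_k+U_k$ and $|\Delta u_k|\asymp|z_k|/|M_k|$ for large $k$, statement *ii)* follows. Statement *iii)* follows from *i)* and (16). ∎

*Proof of Corollary 1.* The change shifts $x_K$ by $\hat d_1/\sigma$. By (7) and the bound $\|\nabla_w\psi\|\le1/|s|$, it shifts $\xi_K$ by at most $|\hat d_1|/\sigma$. Lemma 5 applies to the changed loop for $k\ge K$.

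Stop when $\xi_k<\sqrt K$, when $\sum_{j=K}^{k-1}|\Delta x_j|>1/K$, or when $k\ge(1+t)K$. Since $\mathbb E_k|\Delta x_k|\le Ce^{-\sqrt K}$ before stopping, the second case has vanishing probability. Lemma 5, Theorem 1 *ii)*, and Doob's inequality imply that, uniformly up to the stopping time,
$$\xi_k=K\Lambda(|e_\infty|/\sigma)+(k-K)\Lambda(|e_\infty+\hat d_1|/\sigma)+o(K)$$
in probability. On the event (9), the first case therefore also has vanishing probability. ∎

## Appendix C: Proof of Theorem 2

By (5), the rows of $M_k$ remain in the row space of $M_*$. Using a singular value decomposition and the unitary invariance of the noise, we can thus assume that $m=\ell$ and $M_*=G\triangleq\operatorname{diag}(g_1,\ldots,g_\ell)>0$.

Define $L\triangleq\ln(1/\epsilon)$ and $\alpha\triangleq1-\mu/\ell$. We write $O^*(f)$ for a quantity bounded by $CL^Cf$, uniformly in the time index, on an event whose probability tends to one.

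*Step 1: the averaged system.* For a matrix $M$, define
$$\rho\triangleq\frac{\mu}{\nu_1+\|M\|_{\rm F}^2},\qquad B\triangleq\rho GM^*,\qquad Q\triangleq\rho(M-G)M^*.$$
Define $\mathcal L(X)\triangleq X-(I-B)X(I-B)^*$ and, where $\mathcal L$ is invertible, $P\triangleq\mathcal L^{-1}(BB^*)$.

Consider $\dot D=[I-Q(I+P)]D$ with $D(0)=G$, where $Q$ and $P$ are evaluated at $D$. The solution is diagonal, and its entries satisfy
$$\frac{\dot d_i}{d_i}=1-\frac{2\rho d_i(d_i-g_i)}{2-\rho g_id_i}\in[1-\mu,1].\tag{17}$$
The inclusion holds because $d_i\ge g_i$ implies that the fraction lies in $[0,\rho d_i^2]$. Thus, $D$ exists for all $t\ge0$ and grows exponentially, and
$$T\triangleq\frac{\nu_2}{\gamma}\int_0^\infty\rho(D(t))\,{\rm d}t\tag{18}$$
is finite.

Furthermore, $\dot d_i/d_i=1-\mu d_i^2/\|D\|_{\rm F}^2+O(e^{-ct})$. Hence, $q\triangleq\ln(\max_id_i/\min_id_i)$ satisfies $\dot q\le-(\mu/\ell)(1-e^{-2q})+Ce^{-ct}$ almost everywhere. It follows that $q$ is bounded and therefore decays exponentially. Thus, for some $\bar w>0$,
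$$\bar W(t)\triangleq e^{-\alpha t}D(t)=\bar wI+O(e^{-ct}).$$

Now write $M=W/\delta$. The quantities $B/\delta$, $Q$, $(\mathcal L/\delta)^{-1}$, and $P/\delta$ extend smoothly in $(\delta,W)$ to a neighborhood of the compact curve $\{(e^{-\alpha t},\bar W(t)):0\le t\le\infty\}$. Indeed, on this curve, $B/\delta$ is diagonal with entries $b_i\ge c$, and $\delta b_i\le\mu$. Therefore, $\mathcal L/\delta$ multiplies entry $(i,j)$ by $b_i+b_j-\delta b_ib_j\ge c$.

Define the smooth function $\Phi(\delta,W)\triangleq[(1-\alpha)I-Q(I+P)]W$. Then, $\dot{\bar W}=\Phi(e^{-\alpha t},\bar W)$. The derivative of $\Phi(0,\cdot)$ at $\bar wI$ is
$$\mathcal JX=-\frac\mu\ell\Big(X+X^*-\frac2\ell(\operatorname{Re}\operatorname{tr}X)I\Big).$$
This is $-2\mu/\ell$ times an orthogonal projection for the real Frobenius inner product. Hence, $I+h\mathcal J$ is nonexpansive for small $h\ge0$.

*Step 2: bounds on the residual.* Define
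$$h_k\triangleq\epsilon/\rho_k,\qquad t_k\triangleq\sum_{j<k}h_j,\qquad\delta_k\triangleq e^{-\alpha t_k},\qquad W_k\triangleq\delta_kM_k.$$
Let $B_k$, $Q_k$, $P_k$, and $\mathcal L_k$ be evaluated at $M_k$. Let $\tau$ be the first $k$ such that
$$\delta_k\le\epsilon^{2/5},\qquad\text{or}\qquad\|W_k-\bar W(t_k)\|_{\rm F}>L^{-2},\qquad\text{or}\qquad\|n_k\|>L.$$
Note that $\delta_k$ and the event $\{k\le\tau\}$ are $\mathcal G_k$-measurable. For $k<\tau$,
$$h_k\asymp\epsilon\delta_k^{-2}\le\epsilon^{1/5},\qquad\|I-B_k\|\le1-c\delta_k,\qquad\|B_k\|\le C\delta_k.$$
It follows that $t_\tau\le CL$ and $\tau\le C/\epsilon$. Thus, with probability tending to one, $\|n_k\|\le L$ for all $k\le\tau$.

Since $x_{k+1}=(I-B_k)x_k-B_kn_k$, we have $\|x_k\|\le CL$ for $k\le\tau$. Then, (6) gives $\Delta W_k=O^*(h_k)$ and $\Delta B_k=O^*(\delta_kh_k)$ for $k<\tau$.

Let $B_{-1}\triangleq B_0$ and $\tilde x_0\triangleq0$. For $k\le\tau$, define
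$$\tilde x_{k+1}\triangleq(I-B_{k-1})\tilde x_k-B_{k-1}n_k,$$
and keep $\tilde x_k$ constant after time $\tau+1$. The recursions for $x_k$ and $\tilde x_k$ contract by $1-c\delta_k$ and differ by an input $O^*(\delta_k\epsilon^{1/5})$. Thus,
$$x_k-\tilde x_k=O^*(\epsilon^{1/5}),\qquad k\le\tau+1.\tag{19}$$

Define $\varsigma_k\triangleq\max\{\delta_k,L\epsilon^{1/3}\}$, and note that $\varsigma_{k-1}/\varsigma_k\le1+CL^{-3}\delta_k$ for $k\le\tau$. Given $\mathcal G_k$, the vector $\tilde x_{k+1}$ is Gaussian. Its mean has norm at most $(1-c\delta_k)\|\tilde x_k\|$, and its covariance is at most $C\delta_k^2I$.

Let $Y_0\triangleq0$ and $Y_{k+1}\triangleq\eta\|\tilde x_{k+1}\|^2/\varsigma_k$, where $\eta>0$ is a small constant. Evaluating the Gaussian integral yields, for $k\le\tau$,
$$\mathbb E_ke^{Y_{k+1}}\le\exp\big(C\delta_k+(1-c\delta_k)Y_k\big)\le e^{Y_k}+C.$$
Hence, $\mathbb P(\max_{k\le\tau+1}Y_k>L^2)\le C\epsilon^{-1}e^{-L^2}\to0$. Together with (19), this gives
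$$\|x_k\|^2+\|\tilde x_k\|^2=O^*(\delta_k+\epsilon^{1/3}),\qquad k\le\tau+1.\tag{20}$$

*Step 3: averaging.* For $k<\tau$, we have $\beta_k=h_k(1+O^*(h_k))$. Thus, (6) yields
$$\Delta W_k=h_k\big[\Phi(\delta_k,W_k)+\Theta_k\big]+O^*(h_k^2),$$
where
$$\Theta_k\triangleq\big[(n_k-n_{k+1})z_k^*-I-Q_k(z_kz_k^*-I-P_k)\big]W_k.$$
Expanding $x_{k+1}x_{k+1}^*$ gives the Poisson equation
$$\begin{aligned}\mathcal L_k(x_kx_k^*-P_k)={}&x_kx_k^*-x_{k+1}x_{k+1}^*+B_k(n_kn_k^*-I)B_k^*\\&-(I-B_k)x_kn_k^*B_k^*-B_kn_kx_k^*(I-B_k)^*.\end{aligned}$$
Therefore, each entry of $\Theta_k$ is a linear combination, with coefficients smooth in $(\delta_k,W_k)$, of the entries of
$$n_kn_k^*-I,\quad n_kx_k^*,\quad x_kn_k^*,\quad n_{k+1}z_k^*,\quad\delta_k^{-1}(x_kx_k^*-x_{k+1}x_{k+1}^*).$$

Consider the partial sums of $h_k\Theta_k$ up to $\tau$. For the first three types of terms, replace $h_k$ and the coefficient by their values at $k-1$. The total error is $O^*(\sum h_k^2)=O^*(\epsilon^{1/5})$.

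The first four types then form martingales whose conditional variances sum to at most $CL^2\sum h_k^2\le CL^3\epsilon^{1/5}$. By Doob's inequality, these martingales are $O^*(\epsilon^{1/11})$. For the fifth type, summation by parts and (20) give the bound
$$O^*\Big(\max_{k<\tau}\frac{h_k}{\delta_k}(\delta_k+\epsilon^{1/3})\Big)=O^*(\epsilon^{2/15}).$$

Define $\Psi_k\triangleq\sum_{j<k}h_j[\Phi(\delta_j,W_j)-\Phi(\delta_j,\bar W(t_j))]$. The Euler sums for $\bar W$ have total error $O^*(\epsilon^{1/5})$. Thus, $W_k-\bar W(t_k)=\Psi_k+O^*(\epsilon^{1/11})$ for $k\le\tau$.

For $k<\tau$, the derivative of $\Phi(\delta_k,\cdot)$ between $W_k$ and $\bar W(t_k)$ is $\mathcal J+O(e^{-ct_k}+L^{-2})$. Hence,
$$\|\Psi_{k+1}\|_{\rm F}\le\big[1+Ch_k(e^{-ct_k}+L^{-2})\big]\|\Psi_k\|_{\rm F}+h_kO^*(\epsilon^{1/11}).$$
Since $t_\tau\le CL$, it follows that
$$W_k-\bar W(t_k)=O^*(\epsilon^{1/11}),\qquad k\le\tau.\tag{21}$$

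Thus, with probability tending to one, $\tau$ is the first time that $\delta_k\le\epsilon^{2/5}$. In this case, $\tau_\sigma<\tau$ and $t_{\tau_\sigma}\to\infty$. By (21),
$$\epsilon\tau_\sigma=\sum_{k<\tau_\sigma}h_k\rho_k\to\int_0^\infty\rho(D(t))\,{\rm d}t,$$
which proves *ii)*.

*Step 4: the limit law.* Let $\tau_1$ be the first $k$ such that $\delta_k\le L\epsilon^{1/3}$. This is a finite $(\mathcal G_k)$-stopping time, so $n_{\tau_1},n_{\tau_1+1},\ldots$ are independent $\mathcal{CN}(0,I)$ vectors.

By (21), there exists $c_2\in(0,1/15)$ such that $W_k=\bar wI+O^*(\epsilon^{c_2})$ for $\tau_1-1\le k\le\tau$. With $\vartheta\triangleq2(\ell-\mu)\bar w^2/\mu$, it follows that on this interval,
$$\delta_{k+1}^2-\delta_k^2=-\vartheta\epsilon\big(1+O^*(\epsilon^{c_2})\big),\qquad B_k=\frac{\mu\delta_k}{\ell\bar w}\big(G+O^*(\epsilon^{c_2})\big).$$
Define the deterministic quantities
$$J\triangleq\lfloor L^2\epsilon^{-1/3}/\vartheta\rfloor,\qquad\hat B_j\triangleq\frac{\mu}{\ell\bar w}\sqrt{\vartheta\epsilon(J-j)^+}\;G,\qquad\Pi_j\triangleq\prod_{i>j}(I-\hat B_i).$$
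Then, $\delta_{\tau_1+j}^2=\vartheta\epsilon(J-j)^++O^*(\epsilon^{2/3+c_2})$ for $\tau_1+j\le\tau$, and $\delta_\tau^2\le\epsilon^{4/5}$. Thus, with probability tending to one, $\tau\le\tau_1+2J$, and the predictable matrices
$$\Xi_j\triangleq B_{\tau_1+j-1}1_{\{\tau_1+j\le\tau\}}-\hat B_j$$
satisfy $\|\Xi_j\|\le\epsilon^{1/3+c_2/3}$ for all $0\le j\le2J$. On this event,
$$\tilde x_{\tau+1}=\Pi_{-1}\tilde x_{\tau_1}-\sum_{j=0}^{2J}\Pi_j\Xi_j\tilde x_{\tau_1+j}-\sum_{j=0}^{2J}\Pi_j\Xi_jn_{\tau_1+j}-\sum_{j=0}^{J-1}\Pi_j\hat B_jn_{\tau_1+j}.$$

The first term is negligible because $\|\Pi_{-1}\|\le e^{-cL^3}$. By (20), the second term is $O^*(\epsilon^{1/6+c_2/3})$. In the third term, replace $\Xi_j$ by zero whenever it violates the bound above. The result is a martingale sum with variance at most $CJ\epsilon^{2/3+2c_2/3}=o(\epsilon^{1/3})$. Thus, the first three terms are $o(\epsilon^{1/6})$ in probability.

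The last term has independent circular Gaussian entries. With $A_i\triangleq2\mu(\ell-\mu)g_i^2/\ell^2$, the variance of entry $i$ is
$$\sum_{j=1}^{J}A_i\epsilon j\prod_{j'=1}^{j-1}\big(1-\sqrt{A_i\epsilon j'}\big)^2\sim(A_i\epsilon)^{1/3}\int_0^\infty te^{-\frac43t^{3/2}}{\rm d}t=\frac12\Gamma\!\left(\frac43\right)\left(\frac{3A_i\epsilon}{4}\right)^{1/3},$$
where the equivalence follows from dominated convergence. Since $\epsilon=\gamma\sigma^2/\nu_2$, it follows from (19) that $\sigma^{-1/3}x_{\tau+1}$ converges in distribution to $\mathcal{CN}(0,\Sigma)$.

*Step 5: turn-off.* Note that $\tau+1$ is a $(\mathcal G_k)$-stopping time. With probability tending to one, (20) gives $\|x_{\tau+1}\|\le r_0$. In addition, (7), (21), and Lemma 1 *iv)* give $\chi_{\tau+1}\ge0.4L-C$.

Apply Lemma 3 at time $\tau+1$ with $\underline\xi=0.39L$ and $r=\epsilon^{1/6}/L$. The exceptional probability is at most
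$$\frac CL+CL\epsilon^{-1/6}\big(\epsilon^{0.39}+\epsilon^{0.17}\big)\to0.$$
Thus, with probability tending to one, AHSS turns off and $\|x_\infty-x_{\tau+1}\|\le\epsilon^{1/6}/L$. Since $e_\infty=\sigma x_\infty$, this proves *i)* and *iii)*. ∎
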